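# Beyond the overlap: non-universality of the data-driven satisfiability transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When inputs come in equally labelled pairs, a linear classifier runs out of admissible dichotomies at a critical load. For rotation-invariant pairs with overlap $1-2\varepsilon$, the theory of Rotondo, Pastore and Gherardi gives a load of order $\varepsilon^{-1/2}\log(1/\varepsilon)$. We prove that the overlap does not determine even the exponent. Our inputs have independent coordinates with a fixed symmetric sub-Gaussian law, without an atom at zero. The partner of an input is obtained by reversing a random fraction $\varepsilon$ of its signs, and the dimension diverges before $\varepsilon\to0$. On the hypercube the transition is at $(1+o(1))/[\varepsilon\log(1/\varepsilon)]$. A polynomial-time algorithm reaches this load to leading order, and no law in the class gives an asymptotically larger one. The exponents realized in the class fill exactly the interval $[3/4,1]$.

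***Introduction—*** Statistical physics studies learning through simple random ensembles of data, in the expectation that the results survive a change of ensemble. For the storage capacity this expectation is well founded. Cover's count of dichotomies needs only general position [1], and Gardner's computation gives the same capacity [2].

Recent work replaces isolated points by objects whose points share a label [3,4]. In this setting Rotondo, Pastore and Gherardi found a second transition, beyond which every hyperplane through the origin cuts some object [5,6]. For pairs of points, or doublets, their formula for the critical load depends only on the overlap. It was derived for a rotation-invariant ensemble. The replica analysis of Ref. [7] poses the same problem on the hypercube, and reduces it to Gaussian fields with the same overlap.

This Letter asks how far that description extends. We show that for nearby partners it fails on the hypercube by an unbounded factor, and we locate the transition there with its leading constant. We then find all the exponents that occur for doublets with independent coordinates and random sign flips. The cause is a condensation of the weights on finitely many coordinates.

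Gaussian universality has been proved for several learning problems, under hypotheses that make the relevant projections of the data nearly Gaussian [8,9]. It can fail when the data contain non-Gaussian informative factors [10]. Here no signal is planted, and all coordinates are statistically equivalent.

The closest mathematical work concerns noise sensitivity. A single coordinate cuts a fraction $\varepsilon$ of the doublets, whereas evenly spread weights cut a fraction of order $\sqrt\varepsilon$ [11]. Halfspaces that cut far fewer depend essentially on few coordinates [12]. These facts do not locate the transition, because an admissible classifier must cut none of the training doublets.

***The rotation-invariant computation—*** Consider $p=\lfloor\alpha n\rfloor$ independent doublets $(\xi^\mu,\bar\xi^\mu)$ in $\mathbb R^n$. A vector $W$ *cuts* a doublet if $(W\cdot\xi)(W\cdot\bar\xi)\le0$, and it is *admissible* if it cuts none of the $p$ doublets. The Vapnik–Chervonenkis (VC) entropy of the sample is the logarithm of the number of labellings realized by admissible vectors.

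Write the overlap as $\rho=1-2\varepsilon$, and set $L=\log(1/\varepsilon)$. In the rotation-invariant ensemble, as for jointly Gaussian doublets with covariance $\rho$ times the identity between partners, every $W\neq0$ cuts with probability $1-\psi=\pi^{-1}\arccos\rho$. Ref. [5] places the transition at the larger root of

$$(\alpha+1)\log(\alpha+1)-\alpha\log\alpha+(\alpha-1)\log\psi=0. \tag{1}$$

This root is asymptotic to $(\pi/4)\,\varepsilon^{-1/2}L$ as $\varepsilon\to0$.

An upper bound of this order is rigorous. The sets of doublets cut by the various $W$ form a class of VC dimension $O(n)$. For any law of the doublets and any $\alpha\ge2$, the epsilon-net theorem [13] therefore gives, with probability tending to one,

$$\Pr[\,W\text{ cuts a fresh doublet}\,]\le C\,\frac{\log\alpha}{\alpha}\quad\text{for all admissible }W. \tag{2}$$

***Doublets with independent coordinates—*** Fix a symmetric sub-Gaussian law $\nu$ with unit variance and no atom at zero. The coordinates of $\xi$ are independent with law $\nu$. The partner $\bar\xi$ is obtained by reversing the signs on an independent, uniformly random set $F$ of $\lfloor\varepsilon n\rfloor$ coordinates. The normalized overlap tends to $\rho$. When $\nu$ is uniform on $\{\pm1\}$, this is the fixed-overlap ensemble of Ref. [7].

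We write w.h.p. for "with probability tending to one as $n\to\infty$". Let $\alpha_-$ be the supremum of the loads at which an admissible vector exists w.h.p. Let $\alpha_+$ be the infimum of the loads at which w.h.p. none exists. Adding doublets only removes admissible vectors, so $\alpha_-\le\alpha_+$.

Positive constants $c,C$ may depend on $\nu$ and change from line to line. The symbol $o_n(1)$ refers to $n\to\infty$, and $o(1)$ to the subsequent limit $\varepsilon\to0$. Admissibility is an open condition, so we take admissible vectors to be generic: no weight vanishes, and $W\cdot\xi\ne0$ almost surely.

**Theorem 1.** For every such $\nu$ and all small enough $\varepsilon$,

$$\frac{c}{\varepsilon^{3/4}L^{3}}\le\alpha_-\le\alpha_+\le\frac{1+o(1)}{\varepsilon L}.$$

**Theorem 2.** On the hypercube, $\alpha_\pm=(1+o(1))/(\varepsilon L)$. Moreover, fix $0<\delta\le1/2$ and let $\varepsilon$ be small enough in terms of $\delta$.

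(a) If $0<\alpha\le(1-\delta)/(\varepsilon L)$, then w.h.p. a polynomial-time algorithm finds an admissible vector, and the VC entropy is at least $(\log2-o_n(1))\,\varepsilon p$.

(b) If $\alpha=(1-\delta)/(\varepsilon L)$, then w.h.p. every admissible classifier agrees with one of the functions $\pm\xi_i$ on all but a fraction $C\delta$ of the hypercube.

For real $\beta\ge1$, let $\nu_\beta$ have density proportional to $|x|^{\beta-1}e^{-\beta x^2/2}$. This law is Gaussian at $\beta=1$, and it tends to the uniform law on $\{\pm1\}$ as $\beta\to\infty$.

**Theorem 3.** For $\nu=\nu_\beta$ and all small enough $\varepsilon$,

$$c\,\varepsilon^{-\gamma}L^{-3}\le\alpha_-\le\alpha_+\le\varepsilon^{-\gamma}L^{2},\qquad \gamma=\max\Big\{\frac34,\ \frac{\beta+1}{\beta+2}\Big\}.$$

Thus the exponent $1/2$ never occurs in this class, even for $\beta=1$, where the direction of each single input is uniform on the sphere.

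The scale in Theorem 2 has a simple heuristic origin. Give one coordinate weight $K$, and give the other weights total norm one. The latter must overrule the large weight on the $\varepsilon p$ doublets where its coordinate is flipped, which requires $\alpha\varepsilon K^2\lesssim1$. They then cut a fraction about $\sqrt\varepsilon\,e^{-K^2/2}$ of the remaining doublets, and of order $n$ such errors can be repaired. The two requirements meet at $K^2\simeq L$.

In the proofs we split the coordinates into a *head* $H$, of size bounded independently of $n$, and the remaining *bulk*. We write

$$W\cdot\xi=b+x,\qquad W\cdot\bar\xi=\bar b+\bar x,$$

where $b,\bar b$ come from the head and $x,\bar x$ from the bulk. The norm of the bulk weights is $\tau$. Probabilities involving only a head are computed with independent flips at rate $\varepsilon$, which is the limiting law of $F\cap H$.

We use standard concentration inequalities [14], and the following bound [15, Theorem 4.6.1]. An $N\times M$ matrix $X$ with independent entries of law $\nu$ satisfies, with probability at least $1-2e^{-cy^2}$,

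$$\big|\,|Xa|-\sqrt N\,\big|\le C\sqrt M+y\quad\text{for all unit }a\in\mathbb R^M. \tag{3}$$

***Repairing an almost admissible classifier—*** We first show that a reserve of unused coordinates can correct a small set of small errors. Correction by fresh blocks of coordinates goes back to Kim and Roche [16]. The proof below uses the small-ball method of Mendelson, in the form given by Tropp [17].

Given labels $\sigma^\mu=\pm1$, let $z\in\mathbb R^{2p}$ list the *stabilities* $\sigma^\mu W\cdot\xi^\mu$ and $\sigma^\mu W\cdot\bar\xi^\mu$. Their *cost* is $\sum_j h(z_j/\sqrt\varepsilon)$, where $h(a)=e^{-a}$ for $a\ge0$ and $h(a)=1+a^2$ for $a<0$. Note that $h(a)\le e^{-a}$ for all $a$.

**Lemma 1.** Reserve $d\ge2\varepsilon n$ coordinates. Condition on the flip sets and on all entries outside the reserve. Fix labels, and a vector $W$ that vanishes on the reserve. There is $c_0>0$, depending only on $\nu$, with the following property. If the cost is at most $c_0d$, then with probability at least $1-e^{-cd}$ some choice of the reserved weights makes all stabilities positive.

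*Proof.* Let $Y$ be the $2p\times d$ matrix of reserved entries, with rows multiplied by their labels. Suppose no $v$ satisfies $z+Yv>0$. By separation, $Y^{\mathsf T}y=0$ for some $y$ in

$$\mathcal C=\{y\ge0:\ |y|=1,\ y\cdot z\le0\}.$$

Put $\phi(a)=\min(1,|a|)$ and $\Phi(y)=\sum_i\phi((Y^{\mathsf T}y)_i)$. It suffices to show that $\Phi>0$ on $\mathcal C$.

Let $r_i^\mu=\pm1$ record the flips. The variance of $(Y^{\mathsf T}y)_i$ is

$$V_i=\sum_\mu(y_\mu+r_i^\mu\bar y_\mu)^2\le2.$$

No flip set covers more than half the reserve, and $y\ge0$, so $\sum_iV_i\ge d$. Hence at least $d/3$ columns have $V_i\ge1/2$. The Paley–Zygmund inequality gives $\mathbb E\Phi(y)\ge c_1d$.

Let $\zeta$ be a vector of independent signs, and let $\Gamma=Y\zeta/\sqrt d$. The columns of $Y$ are independent, so symmetrization and contraction give

$$\mathbb E\sup_{\mathcal C}(\mathbb E\Phi-\Phi)\le2\sqrt d\;\mathbb E\sup_{\mathcal C}y\cdot\Gamma\le2\sqrt d\;\mathbb E\big|(\Gamma-z/\sqrt\varepsilon)_+\big|.$$

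The last step uses $y\ge0$ and $y\cdot z\le0$. Each $\Gamma_j$ is centred and sub-Gaussian with unit variance, so $\mathbb E(\Gamma_j-a)_+^2\le Ch(a)$. For small $c_0$, the right side is therefore at most $c_1d/2$. Changing one column changes the supremum by at most one, and the bounded-differences inequality concludes the proof. ∎

***Lower bounds via condensed weights—*** Fix a nonzero vector $u\in\mathbb R^s$ of head weights. Let $\mathcal E$ be the event that $b\ne\bar b$ and the segment joining $b$ to $\bar b$ meets $[-L,L]$. Put $m=\max(|b|,|\bar b|)$.

**Lemma 2.** For each $0<\eta\le1/4$ there is $c_\eta>0$ with the following property. Suppose that $\varepsilon\le c_\eta$, $\alpha\le1/\varepsilon$, and

$$\alpha\,\mathbb E[m^2;\mathcal E]\le1-2\eta,\qquad \alpha\Pr(\mathcal E)+\alpha\sqrt\varepsilon\;\mathbb E\,e^{-(|b|-1)_+^2/2}\le c_\eta. \tag{4}$$

Let $S$ be the set of training doublets in $\mathcal E$. Then w.h.p. at least half of the labellings of $S$ extend to admissible dichotomies.

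*Proof.* Draw the labels on $S$ uniformly at random. By Markov's inequality, it suffices to show that they extend w.h.p. Reserve $d=\lfloor\eta n\rfloor$ bulk coordinates, and call the other bulk coordinates active. We choose the active weights, and then bound the cost on and off $S$.

*Active weights.* Since $\Pr(\mathcal E)>0$, the law of large numbers makes $|S|$ proportional to $n$. Let $X$ have as rows the active parts of $\xi^\mu$, $\mu\in S$. Take $c_\eta$ small. By (3), w.h.p. the squared singular values of $X$ lie in $[(1-3\eta/2)n,\,4n]$, and this remains true after deleting any one column. Set

$$\theta=(\sigma^\mu m^\mu)_{\mu\in S},\qquad v_0=X^{\mathsf T}(XX^{\mathsf T})^{-1}\theta.$$

By (4), w.h.p. $|v_0|\le1$. Also, $|v_0|\ge|\theta|/(2\sqrt n)$ stays away from zero as $n\to\infty$. Take $v=v_0/|v_0|$ as the active weights. Then $\sigma^\mu x^\mu=m^\mu/|v_0|\ge m^\mu$ on $S$.

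These weights are spread out. Let $a_i$ be column $i$ of $X$, and let $Q_i=XX^{\mathsf T}-a_ia_i^{\mathsf T}$. The Sherman–Morrison formula gives $|(v_0)_i|\le|a_i\cdot Q_i^{-1}\theta|$. The vector $Q_i^{-1}\theta$ is independent of $a_i$ and has norm $O(n^{-1/2})$. Thus $\|v\|_\infty=O(\sqrt{\log n/n})$ w.h.p.

*Cost on $S$.* Here one stability is nonnegative, and the other is at least $-|x-\bar x|$. A doublet therefore costs at most $2+(x-\bar x)^2/\varepsilon$. The construction has not used the flips outside the head. Averaging over them gives

$$\mathbb E(x^\mu-\bar x^\mu)^2\le8\varepsilon\sum_iv_i^2(\xi_i^\mu)^2+16\varepsilon^2(x^\mu)^2.$$

W.h.p. every column of $X$ has squared norm at most $2|S|$, and $|Xv|^2\le4n$. The conditional mean cost of $S$ is then at most $18|S|+64\varepsilon n$.

The terms are conditionally independent. Both $\max|x^\mu|$ and $\sqrt n\max|v_i\xi_i^\mu|$ are w.h.p. bounded by a power of $\log n$. By Hoeffding's inequality for sampling without replacement, so are the second moments of the terms. Chebyshev's inequality shows that the cost exceeds its mean by at most $o_n(1)n$.

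*Cost off $S$.* Write the two fields as $M\pm\Delta$, and take the sign of $M$ as the label. The stabilities are $|M|\pm|\Delta|$. Outside $\mathcal E$, either $b=\bar b$, or $b$ and $\bar b$ have the same sign and modulus above $L$. In both cases the cost is a continuous function of $(x,\bar x)$, bounded by $2+(x^2+\bar x^2)/\varepsilon$.

Given the head data and $v$, these doublets are independent. Since $\|v\|_\infty\to0$, we have $\sum_{i\in F}v_i^2\to\varepsilon$ in probability. The central limit theorem gives

$$(x,\bar x)\ \Rightarrow\ \big(\sqrt{1-\varepsilon}\,g_1+\sqrt\varepsilon\,g_2,\ \sqrt{1-\varepsilon}\,g_1-\sqrt\varepsilon\,g_2\big),$$

with $g_1,g_2$ independent standard Gaussians. The fourth moments of $x$ and $\bar x$ are bounded. Hence the total cost off $S$, divided by $p$, converges in probability to its Gaussian mean.

If $b=\bar b$, then $\Delta=\sqrt\varepsilon g_2$ and $M=b+\sqrt{1-\varepsilon}\,g_1$. Splitting at $|M|=1$, the mean cost is at most

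$$2\,\mathbb Ee^{|g_2|}\;\mathbb Ee^{-|M|/\sqrt\varepsilon}\le C\sqrt\varepsilon\,e^{-(|b|-1)_+^2/2}+Ce^{-1/\sqrt\varepsilon}.$$

In the other case both stabilities exceed one unless $\max(|x|,|\bar x|)>L-1$. The mean cost is then at most $2e^{-1/\sqrt\varepsilon}+C\varepsilon^{-1}e^{-L^2/4}\le\varepsilon^2$.

By (4), the whole cost is w.h.p. at most $C(c_\eta+\varepsilon)n$. This is below $c_0d$ for small $c_\eta$, and Lemma 1 applies. ∎

Three choices of $u$ give all the lower bounds.

*Theorem 2(a).* Take one head coordinate with weight $K=\lceil\sqrt L\rceil+1$, and let $\eta=\delta/4$. The event $\mathcal E$ is that this coordinate is flipped. The first quantity in (4) is $\alpha\varepsilon K^2\le1-\delta+o(1)$. The second is at most $2\alpha\varepsilon\le2/L$. Lemma 2 gives at least $2^{|S|-1}$ dichotomies, with $|S|=(1+o_n(1))\varepsilon p$. The labels in its proof are computed by solving one linear system, and a linear program then finds the weights.

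*Theorem 1, lower bound.* Take $u=(1,\dots,1)$ with $s=\lceil\varepsilon^{-1/2}\rceil$. By the Berry–Esseen theorem, a sum of at least $s/2$ coordinates lies in any given unit interval with probability at most $C/\sqrt s$. Hence $\mathbb Ee^{-(|b|-1)_+^2/2}\le C\varepsilon^{1/4}$.

Write $b=A+D$ and $\bar b=A-D$, where $D$ is the sum of the $j$ flipped head coordinates. On $\mathcal E$ we have $j\ge1$, $|A|\le|D|+L$ and $m\le2|D|+L$. For $1\le j\le s/2$,

$$\mathbb E[1+m^2;\mathcal E\mid j]\le\frac{C\,\mathbb E[(|D|+L)^3\mid j]}{\sqrt s}\le\frac{CL^3j^2}{\sqrt s}.$$

The final bound also holds for $j>s/2$, because $\mathbb E[m^2\mid j]\le2s$. Since $\mathbb Ej^2\le2\varepsilon s$, we obtain $\mathbb E[1+m^2;\mathcal E]\le CL^3\varepsilon^{3/4}$. Thus (4) holds with $\eta=1/4$ and $\alpha=c\,\varepsilon^{-3/4}L^{-3}$.

*Theorem 3, lower bound.* Take one head coordinate with weight $K=\varepsilon^{-1/(2\beta+4)}$. The two quantities in (4) are $\alpha\varepsilon K^2$ and at most $\alpha\varepsilon+C\alpha\sqrt\varepsilon K^{-\beta}$. Both are small enough for $\alpha=c\,\varepsilon^{-(\beta+1)/(\beta+2)}$. Together with the preceding bound, this proves the claim.

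***Constraints on admissible weights—*** The upper bounds rest on three facts. Admissible vectors are stable under noise. The bulk can overrule the head on only a limited number of doublets. Finally, stability forces the head to dominate the bulk on most inputs.

Let $q_t(W)$ be the cut probability when coordinates are flipped independently at rate $t\le1/2$. Given the moduli $|\xi_i|$, the classifier $f=\operatorname{sign}(W\cdot\xi)$ is an odd threshold function of independent uniform signs. Let $\hat f(T)$ be its Fourier coefficients, and let $\omega(T)=\mathbb E\hat f(T)^2$, averaged over the moduli. Then $\omega$ is a probability distribution on sets of odd size, and

$$q_t(W)=\tfrac12\sum_T\omega(T)\big[1-(1-2t)^{|T|}\big]. \tag{5}$$

**Lemma 3.** Let $\alpha\ge2$. W.h.p., every admissible $W$ satisfies

$$q_t(W)\le C\,\frac t\varepsilon\,\frac{\log\alpha}\alpha\qquad(\varepsilon\le t\le1/2).$$

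*Proof.* For a flip set of fixed size, (5) holds with $\mathbb E(-1)^{|T\cap F|}$ in place of $(1-2\varepsilon)^{|T|}$. For bounded $|T|$ these differ by $o_n(1)$. Peres's theorem states that every linear threshold function has noise sensitivity at most $C\sqrt t$ [18]. It implies $\sum_{|T|>k}\omega(T)\le C/\sqrt k$.

The two cut probabilities therefore differ by $o_n(1)$, uniformly in $W$, and (2) gives the claim at $t=\varepsilon$. By (5), $q_t$ is concave in $t$ and vanishes at zero, so $q_t/t$ is non-increasing. ∎

For a given head, define

$$P_K=\Pr\big[\,b\bar b<0,\ \min(|b|,|\bar b|)\ge K\tau\,\big].$$

**Lemma 4.** Fix $s$ and $\alpha\ge1$. W.h.p., uniformly over admissible $W$, heads of size at most $s$, and $K>C_0$,

$$\alpha P_K\le\frac{\Lambda^2}{(K-C_0)^2}+o_n(1),\qquad\Lambda=\min\{4,\ 1+C(\alpha\varepsilon)^{1/4}\}. \tag{6}$$

The constants $C_0,C$ depend only on $\nu$.

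*Proof.* Let $S$ be the set of training doublets in the event defining $P_K$. There are polynomially many heads in $n$. For each head, these events form a class of bounded VC dimension. Hence $|S|/p=P_K+o_n(1)$ uniformly, and only polynomially many sets $S$ occur.

Let $X_S$ and $\bar X_S$ contain the bulk entries of the two partners. Given the flips and the head columns, each matrix has independent entries of law $\nu$. By (3) and a union bound, w.h.p. all these matrices have norm at most $\sqrt n+C\sqrt{|S|}+n^{1/4}$.

On $S$, admissibility requires $K\tau\le\max(|x|,|\bar x|)\le|x|+|x-\bar x|$. Taking Euclidean norms over $S$ gives

$$K\sqrt{|S|}\le\|X_S\|+\|X_S-\bar X_S\|. \tag{7}$$

The triangle inequality now proves (6) with $\Lambda=4$.

It remains to treat $\alpha\varepsilon\le1$. Let $Z$ be the full matrix with rows $\xi^\mu-\bar\xi^\mu$. Given the flips, its entries are independent and centred. For such a matrix, Latała's inequality [19] states that

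$$\mathbb E\|Z\|\le C\Big[\max_\mu\Big(\sum_i\mathbb EZ_{\mu i}^2\Big)^{1/2}+\max_i\Big(\sum_\mu\mathbb EZ_{\mu i}^2\Big)^{1/2}+\Big(\sum_{\mu,i}\mathbb EZ_{\mu i}^4\Big)^{1/4}\Big].$$

W.h.p. no coordinate is flipped more than $2\varepsilon p$ times, and then the right side is at most $C(\alpha\varepsilon)^{1/4}\sqrt n$. Truncating the entries at $\log n$ changes nothing w.h.p. Talagrand's inequality for convex Lipschitz functions then gives the same bound for $\|Z\|$ w.h.p. Substitute it in (7). ∎

The next lemma adapts the critical-index argument of Servedio [20] and of Diakonikolas et al. [12].

**Lemma 5.** Let $0<t\le1/4$ and $n>\lceil t^{-5}\rceil$. Every generic $W$ has a head, consisting of at most $\lceil t^{-5}\rceil$ of its largest weights, such that

$$\Pr[\,|b|\le K\tau\,]\le Ce^{K^2/2}\,\frac{q_t(W)+t}{\sqrt t}\qquad(1\le K\le t^{-1/2}). \tag{8}$$

*Proof.* Start with an empty head. Move the largest bulk weight into the head as long as its modulus exceeds $t^{3/2}$ times the current bulk norm. Stop after at most $s=\lceil t^{-5}\rceil$ moves.

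If $s$ moves are made, all head weights exceed $t^{3/2}\tau$ in modulus. By the Kolmogorov–Rogozin inequality [21], $b$ then lies in any interval of that length with probability at most $C/\sqrt s$. The left side of (8) is at most $CKt$, which suffices.

Otherwise normalize $\tau=1$, so that every bulk weight has modulus at most $t^{3/2}$. Under flips at rate $t$, put $D=(x-\bar x)/2$. The pair $(x-D,D)$ is a sum of independent centred vectors, with covariance $\operatorname{diag}(1-t,t)$. After whitening, their third absolute moments sum to at most $Ct^{3/2}/\sqrt t=Ct$. By Bentkus's theorem [22], a constant times this sum bounds the error of the Gaussian approximation on every convex set. Given the head, the cut event is a union of two convex sets.

In the Gaussian model, $D=tx+\sqrt{t(1-t)}\,g$, where $x$ and $g$ are independent standard Gaussians. Suppose $|b|\le K$ and, by symmetry, $\bar b\le b$. The event

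$$0<b+x<\sqrt t,\qquad g\ge3$$

has probability at least $c\sqrt t\,e^{-K^2/2}$. On it, $t|x|\le2\sqrt t$, so $D>\sqrt t/2$. Hence $\bar b+\bar x\le b+x-2D<0$, and the doublet is cut. Therefore

$$q_t(W)\ge c\sqrt t\,e^{-K^2/2}\Pr[\,|b|\le K\,]-Ct,$$

which is (8). ∎

***The latest possible transition—*** We now complete Theorems 1 and 2. Let $\alpha=a/(\varepsilon L)$ with $a\in[1/2,2]$ fixed, and let $W$ be admissible. Lemma 3 gives $q_t(W)\le CtL^2$ for $t\ge\varepsilon$. Fix a small $\eta>0$. We apply Lemma 5 at two noise rates.

First take $t=\varepsilon^{\eta/20}$ and $K^2=\frac12\log(1/t)$. Call the resulting head $J$, so that $|J|\le2\varepsilon^{-\eta/4}$. The right side of (8) is at most $Ct^{1/4}L^2=o(1)$, and $\Pr[|x|\ge K\tau]\le K^{-2}=o(1)$. Thus $f$ agrees with a function of the coordinates in $J$ with probability $1-o(1)$. Consequently $\sum_{T\not\subseteq J}\omega(T)=o(1)$.

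Let $\xi^{(i)}$ be $\xi$ with coordinate $i$ reversed, and let $I_i=\Pr[f(\xi)\ne f(\xi^{(i)})]$. Put $\omega_3=\sum_{|T|\ge3}\omega(T)$. Since $\omega$ is supported on sets of odd size,

$$\sum_{i\in J}I_i=\sum_T|T\cap J|\,\omega(T)\ge1+2\omega_3-o(1). \tag{9}$$

Next take $t=\varepsilon$ and $K^2=(1-\eta)L$. From now on, $b$ and $\tau$ refer to this second head. Let $G(\xi)=\operatorname{sign}b$ if $|b|\ge K\tau$, and $G(\xi)=0$ otherwise. For $\eta$ small in terms of $\nu$, (8) and the sub-Gaussian tail of $x$ give

$$\Pr[G\ne f]\le C\varepsilon^{\eta/2}L^2+2e^{-cK^2}\le C\varepsilon^{\eta/2}L^2. \tag{10}$$

We bound $P_K=\Pr[G(\xi)G(\bar\xi)=-1]$ from below, using independent flips. Condition on $F\cap J=\{i\}$. Each partner still has law $\nu^{\otimes n}$. The pair $(\xi^{(i)},\bar\xi)$ is distributed as a doublet conditioned on $F\cap J=\emptyset$, so it is cut with probability at most $2q_\varepsilon$. Hence

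$$\Pr\big[G(\xi)G(\bar\xi)=-1\ \big|\ F\cap J=\{i\}\big]\ge I_i-2q_\varepsilon-2\Pr[G\ne f].$$

The conditioning events are disjoint, and each has probability $\varepsilon(1-\varepsilon)^{|J|-1}=(1-o(1))\varepsilon$. By (10), the error terms sum over $i\in J$ to $O(\varepsilon^{\eta/4}L^2)$. With (9), this gives

$$P_K\ge(1+2\omega_3-o(1))\,\varepsilon.$$

Since $\alpha\varepsilon\to0$, Lemma 4 applies with $\Lambda=1+o(1)$. It yields

$$a\,(1+2\omega_3)\le\frac1{1-\eta}+o(1). \tag{11}$$

For $a>1$, this is impossible once $\eta$ and then $\varepsilon$ are small. This proves the upper bound of Theorem 1. Together with Theorem 2(a), it gives the threshold on the hypercube.

For $a=1-\delta$, take $\eta\le\delta$ in (11) to obtain $\omega_3\le C\delta$. The Friedgut–Kalai–Naor theorem [23] states that a Boolean function with Fourier weight at least $1-\delta'$ on singletons differs from some $\pm\xi_i$ on a fraction $O(\delta')$ of the hypercube. This proves Theorem 2(b). ∎

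***Intermediate exponents—*** It remains to prove the upper bound of Theorem 3. The two branches of $\gamma$ come from two small-ball estimates.

**Lemma 6.** For $\nu=\nu_\beta$ there is $\delta_0\in(0,1/8]$ such that, for $0<|u|\le1$ and $0<r\le1$,

$$\Pr[\,|u\cdot\xi|\le r\,]\ge cr^\beta.$$

If $\|u\|_\infty\le2\delta_0|u|$, the bound improves to $cr$.

*Proof.* We may assume $|u|=1$ and $u_1=\|u\|_\infty$. Write $u\cdot\xi=u_1\xi_1+U$. If $u_1\le1/4$, the Berry–Esseen theorem gives a constant $B$ such that $U$ lies in any interval of length $Bu_1$ inside $[-3,3]$ with probability at least $cu_1$. Take $\delta_0=\min\{1/8,1/(B+1)\}$.

Suppose $u_1\le2\delta_0$ and $|y|\le1$. Then $(y-U)/u_1\in[1,B+1]$ with probability at least $cu_1$. The density of $\nu_\beta$ is bounded below on that interval. Hence the density of $u\cdot\xi$ at $y$ is at least $c$.

Suppose instead $u_1>2\delta_0$. With probability at least $3/4$ we have $|U|\le2$. The allowed values of $\xi_1$ then include an interval of length $2r$ with bounded centre. Its mass under $\nu_\beta$ is at least $cr^\beta$. ∎

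Set $\alpha=\varepsilon^{-\gamma}L^2$, and suppose that a unit vector $W$ is admissible. Lemma 3 gives $q_\varepsilon\le C\varepsilon^\gamma/L$. Take the head $H$ of Lemma 5 with $t=\varepsilon$. At $K=1$,

$$\Pr[\,|b|\le\tau\,]\le C\varepsilon^{\gamma-1/2}/L. \tag{12}$$

The head is therefore nonempty. Lemma 6 gives $\tau^\beta\le C\varepsilon^{\gamma-1/2}$, so $\tau=o(1)$. We reach a contradiction in each of two cases. The terms $o_n(1)$ in (6) vanish at fixed $\varepsilon$ and are omitted.

*One large weight: $\|W\|_\infty>\delta_0$.* The largest weight, say $W_1$, belongs to the head. Its coordinate is flipped with probability $\varepsilon$, and $|W_1\xi_1|\ge3$ with probability at least $c$. By Chebyshev's inequality, the rest of the head contributes at most $2$ in modulus to both fields with probability at least $1/2$. These events are independent, so $P_{1/\tau}\ge c\varepsilon$. Lemma 4 gives

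$$\varepsilon^{1-\gamma}L^2=\alpha\varepsilon\le C\tau^2\le C\varepsilon^{(2\gamma-1)/\beta}.$$

This fails for small $\varepsilon$, because $(2\gamma-1)/\beta\ge1-\gamma$.

*No large weight: $\|W\|_\infty\le\delta_0$.* The second bound of Lemma 6 now applies in (12). Since $\gamma\ge3/4$, it gives $\tau\le C\varepsilon^{1/4}/L$. Let $R$ be the norm of the flipped head weights, under independent flips. Then

$$\mathbb ER^2=\varepsilon(1-\tau^2)\ge3\varepsilon/4. \tag{13}$$

We bound the same mean over three ranges of $R$. For the top range,

$$\mathbb E[R^2;R>1/2]\le4\,\mathbb ER^4\le4\varepsilon(\varepsilon+\delta_0^2)\le\varepsilon/4.$$

Now condition on a flip set with $0<R\le1/2$. The unflipped weights have norm at least $1/2$, both in the head and in the whole vector. By Lemma 6, the unflipped part of the field has modulus at most $R/4$ with probability at least $cR$. Independently, by Paley–Zygmund, the flipped part has modulus at least $R/2$ with probability at least $c$. Apply this first to the whole vector and then to the head:

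$$q_\varepsilon\ge c\,\mathbb E[R;R\le1/2],\qquad P_{r/(4\tau)}\ge c\,r\Pr[r<R\le1/2]. \tag{14}$$

Put $r_0=\varepsilon^{1/4}$. The first inequality in (14) gives

$$\mathbb E[R^2;R\le r_0]\le Cr_0q_\varepsilon\le C\varepsilon/L.$$

For $r\ge r_0$ we have $r/\tau\ge cL$. Lemma 4 and the second inequality in (14) give $\Pr[r<R\le1/2]\le C\tau^2/(\alpha r^3)$. Summing over the values $r=2^jr_0\le1/2$,

$$\mathbb E[R^2;r_0<R\le1/2]\le\frac{C\tau^2}{\alpha r_0}\le\frac{C\varepsilon}{L^4}.$$

The three ranges contribute at most $(1/4+o(1))\varepsilon$, which contradicts (13). Theorem 3 follows. ∎

***Discussion—*** Cover's bound keeps the storage capacity at most $2$ in all the ensembles considered here. The data-driven transition, at the same overlap, moves by powers of $1/\varepsilon$. We draw two conclusions.

(i) The theory of Ref. [5] cannot be made distribution-free with the overlap as its only parameter. Our results do not contradict it in its own rotation-invariant ensemble. They do show that a calculation with Gaussian fields misses the transition on the hypercube when $\rho$ is close to one.

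(ii) The smallest cut probability is not a sufficient parameter either. By (5) it equals $\varepsilon$ for every law $\nu$, while the exponent ranges over $[3/4,1]$. Even on the hypercube, inserting $\psi=1-\varepsilon$ in (1) gives a load asymptotic to $L/\varepsilon$, which is too large by a factor $L^2$.

Our statements are asymptotic in $\varepsilon$. We have not shown that $\alpha_-=\alpha_+$ at fixed overlap, and the logarithmic factors in Theorem 3 are not optimized. It also remains open at which overlap condensed weights first allow a larger load than spread ones.

**References**

[1] T. M. Cover, IEEE Trans. Electron. Comput. EC-14, 326 (1965).

[2] E. Gardner, Europhys. Lett. 4, 481 (1987).

[3] S. Chung, D. D. Lee and H. Sompolinsky, Phys. Rev. X 8, 031003 (2018).

[4] P. Rotondo, M. Cosentino Lagomarsino and M. Gherardi, *Counting the learnable functions of structured data*, arXiv:1903.12021.

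[5] P. Rotondo, M. Pastore and M. Gherardi, *Beyond the storage capacity: data driven satisfiability transition*, arXiv:2005.09992.

[6] M. Pastore, P. Rotondo, V. Erba and M. Gherardi, *Statistical learning theory of structured data*, arXiv:2005.10002.

[7] M. Pastore, *Critical properties of the SAT/UNSAT transitions in the classification problem of structured data*, arXiv:2109.08502.

[8] F. Gerace, F. Krzakala, B. Loureiro, L. Stephan and L. Zdeborová, *Gaussian universality of perceptrons with random labels*, arXiv:2205.13303.

[9] A. Montanari and B. Saeed, *Universality of empirical risk minimization*, COLT (2022).

[10] X. Mai and Z. Liao, *The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures*, arXiv:2410.05609.

[11] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[12] I. Diakonikolas, R. Jaiswal, R. A. Servedio, L.-Y. Tan and A. Wan, *On the distribution of the Fourier spectrum of halfspaces*, arXiv:1202.6680.

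[13] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, J. ACM 36, 929 (1989).

[14] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[15] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[16] J. H. Kim and J. R. Roche, J. Comput. Syst. Sci. 56, 223 (1998).

[17] S. Mendelson, *Learning without concentration*, J. ACM 62 (2015); J. A. Tropp, *Convex recovery of a structured signal from independent random linear measurements*, in *Sampling Theory, a Renaissance* (Birkhäuser, 2015).

[18] Y. Peres, *Noise stability of weighted majority*, arXiv:math/0412377.

[19] R. Latała, Proc. Amer. Math. Soc. 133, 1273 (2005).

[20] R. A. Servedio, Comput. Complexity 16, 180 (2007).

[21] B. A. Rogozin, Theory Probab. Appl. 6, 94 (1961).

[22] V. Bentkus, Theory Probab. Appl. 49, 311 (2005).

[23] E. Friedgut, G. Kalai and A. Naor, Adv. Appl. Math. 29, 427 (2002).
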